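\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Tail}{\mathrm{Tail}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wt}[1]{\|#1\|_{\mathsf{w}}}

\title{Neighbor Explosion Is Intrinsic:\\ Read-Optimal Sampling for Every Spectral Graph Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks on large graphs are evaluated and trained a few nodes at a time, and the number of features needed for one output can grow exponentially with the propagation range. We determine, for every continuous spectral filter, how much of this \emph{neighbor explosion} sampling can avoid. Up to a factor of $\sqrt{2e}$, the minimax error with $q$ feature reads within $r$ hops equals the value of an explicit polynomial approximation problem in one variable. Independent random walks attain this value. The lower bound holds against adaptive, nonlinear samplers that know the whole graph. As a consequence, the Chebyshev filter of degree $K$ costs $\Theta((3+2\sqrt2)^K/\epsilon^2)$ reads if the sampler stays inside the receptive field. At fixed accuracy it costs $e^{(\pi/2+o(1))K}$ reads, exponentially fewer, if the sampler may leave that field. We also obtain matching bounds on the exponent for unitary convolutions, non-expansive linear networks and personalized PageRank. Finally, we show that every bounded filter with long-range sensitivity has exponential cost, and that the explosion persists in training.
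\end{abstract}

\section{Introduction}

Learning on social networks, product graphs and citation graphs often calls for the prediction of a graph neural network (GNN) at a few nodes, without a pass over the whole graph. In spectral architectures, the basic operation is
\begin{equation}\label{eq:filter}
y=f(W)x,
\end{equation}
where $W$ is the random walk matrix of the graph, $x$ is a channel of node features, and $f:[-1,1]\to\R$ is the \emph{filter}. Examples include the monomial $\lambda^K$ \cite{sgc}, personalized PageRank \cite{appnp}, the Chebyshev polynomial $T_K$ \cite{chebnet}, and the real and imaginary parts of the unitary convolution $e^{iK\lambda}$ \cite{unitary}. When features are stored remotely, change over time, or come from an encoder under training, $y$ is costly to precompute and each access to $x$ is expensive.

Evaluating a polynomial filter of degree $K$ exactly at one node generally requires its entire $K$-hop neighborhood. This is known as neighbor explosion. It has motivated node-wise, layer-wise and variance-reduced samplers \cite{sage,fastgcn,ladies,vrgcn}, and it remains a concern in current systems \cite{wei26}. For diffusion filters, whose monomial coefficients form a probability distribution, $O(\epsilon^{-2})$ random walks give accuracy $\epsilon$. The Chebyshev and unitary filters advocated for long-range tasks \cite{unitary,return} instead have large coefficients of both signs, and direct sampling has exponential variance.

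This leaves a basic question. \emph{Is the explosion a defect of existing samplers or a property of the filter, and how many reads does a given filter need?}

\subsection{Our contributions}

We answer this question for all continuous filters, in the worst case over graphs. For a polynomial $p(\lambda)=\sum_k c_k\lambda^k$, call $\wt p=\sum_{k\ge1}|c_k|$ its \emph{weight}, and define
\begin{equation}\label{eq:E}
\cE_{r,q}(f)=\inf_{\deg p\le r}\Big\{\|f-p\|_\infty+\frac{\wt p}{\sqrt q}\Big\}.
\end{equation}
Let $\Err_{r,q}(f)$ be the smallest root mean squared error at a random node that can be guaranteed with $q$ feature reads within $r$ hops. Our main theorem is
\begin{equation}\label{eq:main}
\frac{1}{\sqrt{2e}}\,\cE_{r,q}(f)\;\le\;\Err_{r,q}(f)\;\le\;\cE_{r,q}(f).
\end{equation}
The upper bound only needs to draw random neighbors. The lower bound allows unlimited preprocessing of the graph, adaptive reads, nonlinear estimates, and reads shared across a random mini-batch. Table~\ref{tab} lists the resulting complexities. Three consequences stand out.
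\begin{itemize}
\item \emph{The optimal fan-out of a Chebyshev filter is $e^{\pi/2}\approx4.81$ per hop.} A sampler confined to the receptive field needs $3+2\sqrt2\approx5.83$. Thus, reading features on which the output does not depend saves an exponential factor.
\item \emph{Long range forces explosion.} If a bounded filter has constant total sensitivity to nodes at distance at least $D$ on a path, then it needs $e^{\Omega(D)}$ reads on some graph.
\item \emph{Acceleration conflicts with sampling.} Chebyshev acceleration reduces the number of hops for PageRank from order $1/\alpha$ to order $1/\sqrt\alpha$. Within this range, saving a factor $s$ in hops costs $e^{\Theta(s)}$ reads.
\end{itemize}
We also prove exponential lower bounds for finding the sign of a training gradient, and for inference on graphs of degree three.

\begin{table}[t]
\centering
\begin{tabular}{l||c|c|c}
\toprule
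Filter & Hops & Number of reads & Reference\\
\midrule
Diffusion filters & unrestricted & $O(\epsilon^{-2})$ & classical\\
$T_K$ & $K$ & $\Theta\big((3+2\sqrt2)^K\epsilon^{-2}\big)$ & Corollary~\ref{cor:cheb}\\
$T_K$, $\cos K\lambda$, $\sin K\lambda$ & unrestricted & $e^{(\pi/2+o(1))K}$ & Corollary~\ref{cor:cheb}\\
Worst non-expansive linear GNN, depth $L$ & unrestricted & $e^{\Theta(\sqrt L)}$ & Corollary~\ref{cor:deep}\\
PageRank, teleport probability $\alpha$ & $r$ & $e^{\Theta(1/(\alpha r))}$ & Corollary~\ref{cor:ppr}\\
\bottomrule
\end{tabular}
\caption{Feature reads per target node for error $\epsilon$, in the worst case over graphs. In the last three rows $\epsilon$ is a small constant. The last row holds for $\alpha^{-1/2}\lesssim r\lesssim\alpha^{-1}$.}\label{tab}
\end{table}

\paragraph{Comparisons with existing results.}
Sato, Yamada and Kashima \cite{sato} show that neighbor sampling approximates an $L$-layer GNN at a cost independent of the graph size, with a bound that grows like $\epsilon^{-2L}$. For linear filters, sampling the monomial expansion is the classical method of von Neumann and Ulam \cite{forsythe}. Its standard variance bound gives order $(3+2\sqrt2)^K$ reads for $T_K$ and $e^{2K}$ reads for $\cos K\lambda$. We use the same estimator with a different polynomial, which improves both exponents to the optimal one.

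The closest lower bounds in our access model are those of Andoni, Krauthgamer and Pogrow \cite{akp}, who count probes to the right-hand side of particular linear systems with a known matrix. Childs et al.\ \cite{childs} and Montanaro and Shao \cite{ms} prove exponential classical lower bounds for quantum walks and for functions of sparse Hermitian matrices. Those bounds count queries to an \emph{unknown} matrix, so they do not apply once the graph has been preprocessed. To our knowledge, \eqref{eq:main} is the first lower bound that matches a sampler for every filter and every budget.

\subsection{Additional related works}

\paragraph{Random walks for matrix functions.}
Walks are used to sparsify matrix polynomials with nonnegative coefficients \cite{cheng}, to approximate graph propagation \cite{agp}, and to build graph random features \cite{grf}. They estimate the spectral density of a graph at cost $2^{O(1/\epsilon)}$ \cite{cksv}, which is necessary for methods that only observe random walks \cite{jmss}. Our error criterion, with worst-case values and a random target, is of the kind studied in \cite{cvv}.

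\paragraph{Proof techniques.}
Matching a linear estimator with a dual lower bound is a classical theme in statistics \cite{donoho}, and it has been combined with complex analysis in \cite{moitra,pw}. We turn the dual solution into a random feature field on the hypercube and apply the argument behind the van Trees inequality \cite{gill}. The approximation of analytic functions by band-limited ones is classical \cite{achieser}. The polynomial estimates for PageRank follow the degree--weight trade-offs of \cite{stt} and the approximation of monomials in \cite{sv}. The training bound adapts the Gaussian approach to the Forrelation problem \cite{aa,rt}.

\subsection{Paper organization and notation}

Section~\ref{sec:prelim} defines the model and the sampler, Section~\ref{sec:results} states the guarantees, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

We write $\|\cdot\|_\infty$ for the supremum norm on $[-1,1]$, $\|\cdot\|_{\mathsf{op}}$ for the operator norm, $e_v$ for a standard basis vector, and $\dist$ for graph distance. Polynomials have real coefficients, logarithms are natural, and $0^0=1$. The Chebyshev polynomials satisfy $T_K(\cos\theta)=\cos K\theta$. Throughout, $\beta=1+\sqrt2$.

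\section{Preliminaries and the Algorithm}\label{sec:prelim}

\subsection{Preliminaries}

\paragraph{Graphs and filters.}
Let $G$ be a finite undirected graph on a node set $V$, with positive edge weights and no isolated node. Let $W$ be the transition matrix of its random walk, and let $\mu$ be the distribution proportional to the weighted degrees. The matrix $W$ is self-adjoint for $\langle x,z\rangle_\mu=\sum_v\mu_vx_vz_v$, with spectrum in $[-1,1]$. Hence $f(W)$ is well defined, and
\begin{equation}\label{eq:spectral}
\|f(W)x\|_\mu\le\|f\|_\infty\|x\|_\mu .
\end{equation}
Our lower bounds use regular unweighted graphs. There $\mu$ is uniform, and $W$ coincides with the symmetrically normalized adjacency matrix.

\begin{definition}[Sampler and read complexity]
Let $r\in\{1,2,\dots\}\cup\{\infty\}$ and let $q\ge1$ be an integer. An \emph{$(r,q)$-sampler} is a randomized algorithm that knows $G$ and $f$, and receives a target $v\sim\mu$ together with $x_v$. It adaptively reads at most $q$ further entries of $x$, each within distance $r$ of $v$, and outputs $\widehat y\in\R$. When $r=\infty$, any entry may be read. Set
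\[
\Err_{r,q}(f;G)=\inf_{\text{samplers}}\ \sup_{x\in[-1,1]^V}\Big(\E\big(\widehat y-(f(W)x)_v\big)^2\Big)^{1/2},
\qquad \Err_{r,q}(f)=\sup_G\Err_{r,q}(f;G).
\]
The \emph{read complexity} $Q_r(f,\epsilon)$ is the least $q$ with $\Err_{r,q}(f)\le\epsilon$.
\end{definition}

\paragraph{Mini-batches.}
In the version with batch size $b$, the sampler receives $b$ independent targets and their features. It makes at most $bq$ reads in total, each within distance $r$ of some target. The squared error is averaged over the batch.

\paragraph{The hypercube.}
Let $\cH_N$ be the graph on $\{0,1\}^N$ that joins strings differing in one coordinate. For $\rho\in[-1,1]$, let $\bar\sigma_{N,\rho}$ be the average of $N$ independent signs of mean $\rho$, and put
\[
\omega_N(f)=\max_{\rho\in[-1,1]}\Big(\E\big(f(\bar\sigma_{N,\rho})-f(\rho)\big)^2\Big)^{1/2}.
\]
The variance of $\bar\sigma_{N,\rho}$ is $(1-\rho^2)/N$. Therefore $\omega_N(f)\to0$ for continuous $f$, and $\omega_N(f)\le\Lambda/\sqrt N$ for $\Lambda$-Lipschitz $f$. Moreover, $\omega_N(T_K)\le\pi K/\sqrt N$, because for $\theta,\theta'\in[0,\pi]$,
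\[
|\cos\theta-\cos\theta'|=2\sin\tfrac{\theta+\theta'}2\,\big|\sin\tfrac{\theta-\theta'}2\big|\ge\tfrac1\pi|\theta-\theta'|\sin\theta' .
\]

\subsection{The walk sampler}

Algorithm~\ref{alg} is the von Neumann--Ulam estimator \cite{forsythe} for a surrogate polynomial $p$. We choose $p$ by \eqref{eq:E}, which balances bias against variance. This is a convex problem that does not involve the graph, so it is solved once per filter and budget.

\begin{algorithm}[h]
\caption{Walk sampler for a spectral filter}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} target $v$, budget $q$, polynomial $p(\lambda)=\sum_kc_k\lambda^k$. If $\wt p=0$, return $c_0x_v$.
\FOR{$j=1,\dots,q$}
\STATE Draw a length $k\ge1$ with probability $|c_k|/\wt p$.
\STATE Run a fresh random walk of $k$ steps from $v$, and read $x_u$ at its endpoint $u$.
\STATE Set $Y_j=\wt p\,\mathrm{sign}(c_k)\,x_u$.
\ENDFOR
\STATE \textbf{output:} $\widehat y=c_0x_v+\frac1q\sum_{j=1}^qY_j$.
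\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}\label{sec:results}

\subsection{Assumptions}

Beyond the normalization of the features, we need a single assumption.

\begin{assumption}[Continuous filter]\label{as}
The filter $f:[-1,1]\to\R$ is continuous.
\end{assumption}

We treat one input channel and one output channel. The lower bounds then apply to every architecture, linear or not, that contains \eqref{eq:filter} as a special case.

\subsection{Main theorem}

The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Minimax error of every filter]\label{thm:main}
Under Assumption~\ref{as}, the following hold for all $r$ and $q$.
\begin{enumerate}
\item[(a)] For every graph, every $x$ and every $p$ of degree at most $r$, Algorithm~\ref{alg} is an $(r,q)$-sampler with root mean squared error at most $(\|f-p\|_\infty+\wt p/\sqrt q)\|x\|_\mu$.
\item[(b)] For every $N\ge1$, even if the features are restricted to $\{-1,1\}$,
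\[
\Err_{r,q}(f;\cH_N)\ge\frac{\cE_{r,q}(f)}{\sqrt{2e}}-2\omega_N(f).
\]
\item[(c)] The bounds \eqref{eq:main} hold, and they remain true for every batch size $b$.
\end{enumerate}
\end{theorem}

The theorem also describes control variates such as historical embeddings \cite{vrgcn}. Suppose that old features and their exact outputs are cached, and that each feature has since moved by at most $\eta$. By linearity, this is the same problem scaled by $\eta$, so its minimax error is $\eta\,\Err_{r,q}(f)$.

We now evaluate \eqref{eq:E} for specific filters. The corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Chebyshev and unitary filters]\label{cor:cheb}
Let $0<\epsilon\le1/10$.
\begin{enumerate}
\item[(a)] For $K\ge3$, we have $\beta^{2K}/(400\epsilon^2)\le Q_K(T_K,\epsilon)\le\lceil\beta^{2K}/\epsilon^2\rceil$, where $\beta^2=3+2\sqrt2$.
\item[(b)] Let $f$ be $T_K$, $\cos K\lambda$ or $\sin K\lambda$. For fixed $\epsilon$ and $K\to\infty$,
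\[
Q_\infty(f,\epsilon)=e^{(\pi/2+o(1))K}.
\]
The upper bound is attained with walks of length $O(K^3)$.
\end{enumerate}
\end{corollary}

Both lower bounds already hold on a hypercube of degree $O(K^2/\epsilon^2)$. Since the walks have polynomial length, the exponent in (b) is unchanged if neighbor queries are charged as well. Distant reads can help because the error is averaged over targets. By \eqref{eq:spectral}, any uniformly close polynomial is then a valid surrogate, and a higher degree permits a smaller weight.

The explosion is not specific to these examples. On the infinite path, $f(W)$ is a convolution with sensitivities
\[
\frac{\partial y_v}{\partial x_{v+j}}=\widehat f(j):=\frac1{2\pi}\int_{-\pi}^{\pi}f(\cos\theta)e^{-ij\theta}\,d\theta .
\]
The decay of such sensitivities with distance is a standard measure of over-squashing \cite{digiovanni}. Let $\Tail_D(f)=(\sum_{|j|\ge D}|\widehat f(j)|^2)^{1/2}$.

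\begin{corollary}[Long range forces explosion]\label{cor:range}
There is a universal $c>0$ such that, if $\|f\|_\infty\le1$, $D\ge1$ and $0<\epsilon\le\Tail_D(f)/10$, then
\[
Q_\infty(f,\epsilon)\ge\exp\big(c\,D\,\Tail_D(f)^2\big)-3 .
\]
\end{corollary}

The linear dependence of the exponent on $D$ is optimal, as $f=T_D$ shows.

Next, consider linear layers $X\mapsto XA_l+WXB_l$ of arbitrary width. Such a layer is non-expansive on all graphs exactly when $\|A_l\pm B_l\|_{\mathsf{op}}\le1$. Let $\mathcal F_L$ be the set of filters $a^\top(A_1+\lambda B_1)\cdots(A_L+\lambda B_L)a'$ computed by $L$ such layers, where $a$ and $a'$ are unit vectors.

\begin{corollary}[Non-expansive networks]\label{cor:deep}
For fixed $0<\epsilon\le1/20$ and $L\to\infty$, we have $\sup_{f\in\mathcal F_L}Q_\infty(f,\epsilon)=e^{\Theta(\sqrt L)}$.
\end{corollary}

Finally, the hop limit in Theorem~\ref{thm:main} gives the price of accelerating a diffusion.

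\begin{corollary}[Hops against reads]\label{cor:ppr}
Let $f_\alpha(\lambda)=\alpha/(1-(1-\alpha)\lambda)$ with $0<\alpha\le1/4$, and fix $0<\epsilon\le1/10$. There are $c,C>0$ such that
\[
\log Q_r(f_\alpha,\epsilon)=\Theta\Big(\frac1{\alpha r}\Big)\qquad\text{whenever}\quad C\alpha^{-1/2}\le r\le c\,\alpha^{-1}.
\]
All constants depend only on $\epsilon$.
\end{corollary}

\subsection{Training and bounded degree}

Training only needs averages over nodes, so it could be much cheaper than inference. It is nevertheless exponentially expensive. Given labels $z\in\{-1,1\}^V$, the loss $w\mapsto\frac12\|wT_K(W)x-z\|_\mu^2$ has derivative $-\Gamma$ at $w=0$, where $\Gamma=\langle z,T_K(W)x\rangle_\mu$.

\begin{theorem}[Finding a descent direction]\label{thm:train}
For every large $K$, there is a regular graph of degree $O(K^2)$ with the following property. Suppose that an algorithm knows the graph and returns the sign of $\Gamma$ with probability at least $2/3$, for all $x,z\in\{-1,1\}^V$ with $|\Gamma|\ge1/400$. Then it needs $\Omega(e^{K/4})$ reads of features and labels. On every graph, $e^{(\pi/2+o(1))K}$ reads suffice.
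\end{theorem}

Exponential growth also does not require large degrees.

\begin{proposition}[Cubic graphs]\label{prop:cubic}
For every large $K$, there is a $3$-regular graph with $2^{O(K)}$ nodes on which every sampler for $T_K$ with error at most $1/10$ needs $2^{\Omega(K)}$ reads.
\end{proposition}

These two results are proved in Appendices~\ref{app:train} and~\ref{app:cubic}.

\section{Conclusions}\label{sec:concl}

The cost of sampling a spectral filter is determined by how well polynomials of small weight approximate it. In the worst case, preprocessing the graph, adapting to observed features and sharing reads across a random mini-batch improve the error of plain random walks by at most a constant factor.

These statements concern graphs that are large relative to the batch. They do not restrict full-batch propagation, and particular graphs can be much easier. We have not determined the sharp constant in the exponent for training or for a fixed maximum degree, and we leave both questions open.

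\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The upper bound}

Given $v$, the variables $Y_j$ are independent with mean $\sum_{k\ge1}c_k(W^kx)_v$. Hence $\E[\widehat y\mid v]=(p(W)x)_v$. Since $v\sim\mu$, each endpoint has law $\mu$, so $\E Y_j^2=\wt p^2\|x\|_\mu^2$. The bias--variance decomposition gives
\[
\E\big(\widehat y-(f(W)x)_v\big)^2\le\|(f-p)(W)x\|_\mu^2+\frac{\wt p^2\|x\|_\mu^2}{q}.
\]
Part (a) follows from \eqref{eq:spectral}.

\subsection{Three lemmas}

For the lower bound, we find a direction $h$ in feature space that changes the output substantially, while changing each readable feature very little. We then build a random field that fluctuates in this direction around every target. The direction comes from duality.

\begin{lemma}[Dual measure]\label{lem:dual}
There is a signed measure $\nu$ on $[-1,1]$, of total variation $\|\nu\|\le1$, such that
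\[
\int f\,d\nu=\cE_{r,q}(f),\qquad\int1\,d\nu=0,\qquad\Big|\int\rho^k\,d\nu(\rho)\Big|\le q^{-1/2}\quad\text{for all integers }1\le k\le r .
\]
\end{lemma}
\begin{proof}
The map $\cE_{r,q}$ is a seminorm on $C[-1,1]$. By the Hahn--Banach theorem, some linear functional $\ell$ satisfies $\ell(f)=\cE_{r,q}(f)$ and $|\ell|\le\cE_{r,q}$. Taking $p=0$ in \eqref{eq:E} shows that $\cE_{r,q}\le\|\cdot\|_\infty$. The Riesz representation theorem therefore represents $\ell$ by a measure with $\|\nu\|\le1$. Finally, $\cE_{r,q}(1)=0$, and $\cE_{r,q}(\lambda^k)\le q^{-1/2}$ for $1\le k\le r$.
\end{proof}

On $\cH_N$, define the matrices
\begin{equation}\label{eq:kernels}
R_\rho(u,w)=\rho^{\dist(u,w)},\qquad C=\int R_\rho\,d|\nu|(\rho),\qquad H=\int R_\rho\,d\nu(\rho).
\end{equation}

\begin{lemma}[Hypercube kernels]\label{lem:cube}
Each $R_\rho$ is positive semidefinite. Fix a node $v$, and let $h=He_v$ and $a=f(W)e_v$. Then:
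\begin{enumerate}
\item[(i)] $C\succeq hh^\top$, and all diagonal entries of $C$ equal $\|\nu\|$;
\item[(ii)] $h_v=0$, and $|h_u|\le q^{-1/2}$ whenever $\dist(u,v)\le r$;
\item[(iii)] $\langle a,h\rangle\ge\cE_{r,q}(f)-\omega_N(f)$;
\item[(iv)] $\sum_{u\ne v}a_u^2\le\omega_N(f)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $S\subseteq\{1,\dots,N\}$, the vector $\chi_S(u)=(-1)^{\sum_{j\in S}u_j}$ is an eigenvector of $W$ with eigenvalue $1-2|S|/N$. Let $S$ contain each coordinate independently with probability $(1-\rho)/2$. Then $R_\rho=\E\,\chi_S\chi_S^\top\succeq0$, and $1-2|S|/N$ has the law of $\bar\sigma_{N,\rho}$. Thus, for every function $\phi$,
\begin{equation}\label{eq:bern}
e_v^\top\phi(W)R_\rho e_v=\E\,\phi(\bar\sigma_{N,\rho}).
\end{equation}

For (i), two applications of Cauchy--Schwarz, with $\|\nu\|\le1$ and $R_\rho(v,v)=1$, give for every vector $z$
\[
(z^\top h)^2\le\int(z^\top R_\rho e_v)^2\,d|\nu|\le\int z^\top R_\rho z\,d|\nu|=z^\top Cz .
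\]
Claim (ii) follows from Lemma~\ref{lem:dual}, since $h_u=\int\rho^{\dist(u,v)}d\nu$. For (iii), \eqref{eq:bern} gives $\langle a,h\rangle=\int\E f(\bar\sigma_{N,\rho})\,d\nu$, which is within $\omega_N(f)$ of $\int f\,d\nu$. For (iv), apply \eqref{eq:bern} with $R_0=I$ and $\phi=(f-f(0))^2$ to get
\[
\sum_{u\ne v}a_u^2\le\|a-f(0)e_v\|_2^2=\E\big(f(\bar\sigma_{N,0})-f(0)\big)^2\le\omega_N(f)^2.\qedhere
\]
\end{proof}

The last lemma is a van Trees inequality for adaptive reads.

\begin{lemma}[Adaptive reads]\label{lem:trees}
Let $g\sim\mathcal N(0,C)$, where $C\succeq hh^\top$ and all diagonal entries of $C$ equal some $s\le1$. Fix $\kappa\in(0,1)$. Given $g$, let the $x_u$ be independent signs with means $\kappa\sin g_u$. Suppose that a deterministic procedure adaptively reads the entries of $x$ in a set $U$ and outputs $t$. Then, for every vector $a$,
\[
\E\Big(t-\kappa\sum_ua_u\sin g_u\Big)^2\ge\frac{\kappa^2\langle a,h\rangle^2}{e\,\big(1+\E\sum_{u\in U}h_u^2\big)} .
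\]
\end{lemma}
\begin{proof}
Write $g=\theta h+g^\circ$, where $\theta\sim\mathcal N(0,1)$ and $g^\circ\sim\mathcal N(0,C-hh^\top)$ are independent. Put $\Psi(g)=\kappa\sum_ua_u\sin g_u$. We may assume that no entry is read twice. There are finitely many transcripts $\mathcal T$. Given $g$, a transcript has probability $P(\mathcal T\mid g)=\prod_{u\in U}(1+\kappa x_u\sin g_u)/2$. Its logarithmic derivative in $\theta$ is
\[
S=\sum_{u\in U}h_u\frac{\kappa x_u\cos g_u}{1+\kappa x_u\sin g_u}.
\]
Given $g$ and the earlier reads, the next summand has mean zero and variance
\[
h_u^2\,\frac{\kappa^2\cos^2g_u}{1-\kappa^2\sin^2g_u}\le h_u^2 .
\]
Hence $\E[S\mid\theta,g^\circ]=0$ and $\E(\theta-S)^2\le1+\E\sum_{u\in U}h_u^2$.

The function $\sum_{\mathcal T}(\Psi(g)-t(\mathcal T))P(\mathcal T\mid g)$ is smooth in $\theta$, and it and its derivative are bounded. Gaussian integration by parts in $\theta$ gives $\E[\theta(\Psi-t)]=\E\,\partial_\theta\Psi+\E[(\Psi-t)S]$. Therefore
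\[
\E\big[(\Psi-t)(\theta-S)\big]=\kappa\sum_ua_uh_u\,\E\cos g_u=\kappa e^{-s/2}\langle a,h\rangle .
\]
The claim follows from Cauchy--Schwarz and $s\le1$.
\end{proof}

\subsection{The lower bound}

Abbreviate $\cE=\cE_{r,q}(f)$ and $\omega=\omega_N(f)$. We may assume that $\cE\ge\omega$, since (b) is otherwise trivial. Draw $x$ as in Lemma~\ref{lem:trees}, with $C$ from \eqref{eq:kernels}. This distribution does not depend on the target. The worst-case mean squared error is at least its average over $x$, so it suffices to bound that average for each fixed target $v$ and each fixed value of the sampler's coins.

Take $a$ and $h$ from Lemma~\ref{lem:cube}. As $f(W)$ is symmetric,
\begin{equation}\label{eq:split}
(f(W)x)_v=a_vx_v+\kappa\sum_{u\ne v}a_u\sin g_u+\sum_{u\ne v}a_u(x_u-\kappa\sin g_u).
\end{equation}
By conditional independence and (iv), the last sum has second moment at most $\omega^2$. Apply Lemma~\ref{lem:trees} with $t=\widehat y-a_vx_v$ and the vector $a-a_ve_v$, counting $v$ among the entries read. By (ii), we have $\sum_{u\in U}h_u^2\le1$ and $\langle a-a_ve_v,h\rangle=\langle a,h\rangle$. Then (iii) and the triangle inequality in $L^2$ yield
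\[
\Big(\E\big(\widehat y-(f(W)x)_v\big)^2\Big)^{1/2}\ge\frac{\kappa(\cE-\omega)}{\sqrt{2e}}-\omega .
\]
Letting $\kappa\uparrow1$ proves (b). Letting $N\to\infty$ and using (a) proves \eqref{eq:main}.

\paragraph{Mini-batches.}
For the upper bound, run Algorithm~\ref{alg} at each target. For the lower bound, take $n_0$ disjoint copies of $\cH_N$ with independent features as above. With probability at least $1-b^2/n_0$, the targets lie in distinct copies. Fix such targets and the coins.

Let $q_j$ be the expected number of paid reads in the copy of target $j$, so that $\sum_jq_j\le bq$. Extend the vectors $a$ and $h$ of target $j$ by zero outside its copy. The right side of Lemma~\ref{lem:trees} is then at least $\kappa^2(\cE-\omega)^2/(e(1+q_j/q))$. By convexity, the average of this quantity over $j$ is at least $\kappa^2(\cE-\omega)^2/(2e)$. Apply \eqref{eq:split} and the triangle inequality, now also averaging over $j$. Letting $n_0\to\infty$, $\kappa\uparrow1$ and $N\to\infty$ completes (c). \qed

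\section{Proofs of the Corollaries}\label{app:cor}

All lower bounds start from the following consequence of Theorem~\ref{thm:main}. Suppose that $\|f\|_\infty\le1$, $\epsilon\le1/10$ and $\Err_{r,q}(f)\le\epsilon$. Since $\sqrt{2e}<5/2$, there is a polynomial $p=\sum_kc_k\lambda^k$ of degree at most $r$ with
\begin{equation}\label{eq:surrogate}
\|f-p\|_\infty\le\tfrac52\epsilon\le\tfrac14,\qquad\sum_{k\ge0}|c_k|\le\tfrac54+\tfrac52\epsilon\sqrt q\le3+q .
\end{equation}
Here we used $|c_0|=|p(0)|\le5/4$. Because $\frac{16}{15}\sqrt{2e}<\frac52$, the same conclusion follows from $\Err_{r,q}(f;\cH_N)\le\epsilon$ as soon as $\omega_N(f)\le\epsilon/30$. This justifies the degree bound stated after Corollary~\ref{cor:cheb}.

The map $\tanh$ sends the strip $|\im s|<\pi/4$ conformally onto the unit disk. The next lemma exploits this fact, and is proved in Appendix~\ref{app:band}.

\begin{lemma}[Analytic filters]\label{lem:band}
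Let $f$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$ and $\|f\|_\infty\le1$. Suppose that $F(s)=f(\tanh s)$ extends analytically to a neighborhood of the strip $|\im s|\le\delta$, where $0<\delta\le1/2$, and that $|F|\le M$ on this strip, where $M\ge1$. For $\epsilon\in(0,1)$, set
\[
\zeta=\frac{4+\log(4M/\epsilon)}{\delta},\qquad q=\Big\lceil\Big(\frac{16\Lambda\zeta}{\epsilon^2}\Big)^2e^{\pi\zeta/2}\Big\rceil,\qquad r=\Big\lceil\frac{2\Lambda}{\epsilon}\log q\Big\rceil .
\]
Then $\cE_{r,q}(f)\le\epsilon$.
\end{lemma}

We also need a standard derivative estimate.

\begin{lemma}[Derivative bound]\label{lem:lines}
Let $\Phi$ be analytic near the strip $|\im s|\le Y$. If $|\Phi|\le2$ on $\R$ and $|\Phi|\le e^m$ on the strip, where $m\ge1$, then $|\Phi'|\le2em/Y$ on $\R$.
\end{lemma}
\begin{proof}
Hadamard's three-lines theorem gives $|\Phi(s)|\le2e^{m|\im s|/Y}$. Apply Cauchy's estimate on a disk of radius $Y/m$.
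\end{proof}

\subsection{Proof of Corollary~\ref{cor:cheb}}

\paragraph{Part (a).}
The nonzero coefficients of $T_K$ have degrees of equal parity and alternate in sign. Their absolute values therefore sum to
\[
|T_K(i)|=\tfrac12\big|\beta^K+(-1/\beta)^K\big|\in\big[\tfrac12(\beta^K-1),\,\beta^K\big].
\]
Taking $p=T_K$ in Algorithm~\ref{alg} proves the upper bound.

For the lower bound, take $p$ from \eqref{eq:surrogate} with $r=K$. Every polynomial $P$ of degree at most $K$ satisfies $|P(i)|\le\beta^K\|P\|_\infty$. This is the maximum principle for $w^KP((w+w^{-1})/2)$ on the unit disk, evaluated at $w=-i/\beta$. With $P=T_K-p$, we get
\[
\tfrac54+\tfrac52\epsilon\sqrt q\ge|p(i)|\ge\tfrac12(\beta^K-1)-\tfrac14\beta^K .
\]
For $K\ge3$ we have $\beta^K\ge14$, so $\frac52\epsilon\sqrt q\ge\beta^K/8$. This is the claim.

\paragraph{Part (b), upper bound.}
In all three cases, $f(\tanh s)=\cos(K\psi(s)+\vartheta)$ for a real constant $\vartheta$. Here $\psi(0)=0$, with $\psi'=1/\cosh$ for $T_K$ and $\psi'=1/\cosh^2$ for the other two filters. For real $t$ and $|\tau|<\pi/2$,
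\begin{equation}\label{eq:cosh}
|\cosh(t+i\tau)|\ge\cosh t\cos\tau .
\end{equation}
Integrating $\psi'$ vertically gives $|\im\psi(s)|\le\tan\delta\le\delta+\delta^3$ for $|\im s|\le\delta\le1/2$. Apply Lemma~\ref{lem:band} with $\delta=K^{-1/3}$, $M=e^{K\delta+1}$ and $\Lambda=K^2$. Then $\zeta=K+O(K^{1/3})$, so $\log q=\frac\pi2K+O(K^{1/3})$ and $r=O(K^3)$.

\paragraph{Part (b), lower bound.}
Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$ with $\sigma=K^{-2/5}$, and define
\[
\ell(\phi)=\int_\R\phi(\tanh s)\,e^{-iKs}\varphi(s)\,ds .
\]
Clearly $|\ell(\phi)|\le\|\phi\|_\infty$. On the real line, $1-s^2\le\psi'(s)\le1$, so $|\psi(s)-s|\le|s|^3/3$. Replacing $\psi(s)$ by $s$ gives
\[
\ell(f)=\tfrac12e^{i\vartheta}+\tfrac12e^{-i\vartheta}e^{-2K^2\sigma^2}+O(K\sigma^3).
\]
Thus $|\ell(f)|=\frac12+o(1)$, and the polynomial in \eqref{eq:surrogate} has $|\ell(p)|\ge\frac14-o(1)$. Now shift the contour in $\ell(p)$ to $\im s=-\pi/4$. No pole is crossed, and $|\tanh s|\le1$ throughout. Hence
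\[
|\ell(p)|\le\Big(\sum_{k\ge0}|c_k|\Big)\exp\Big(-\frac{\pi K}4+\frac{\pi^2}{32\sigma^2}\Big).
\]
By \eqref{eq:surrogate}, $\sqrt q\ge\exp(\pi K/4-O(K^{4/5}))$. \qed

\subsection{Proof of Corollary~\ref{cor:range}}

By Parseval's identity, $\Tail_D$ is a seminorm bounded by $\|\cdot\|_\infty$. In particular, $\epsilon\le1/10$. Take $p$ from \eqref{eq:surrogate} with $q=Q_\infty(f,\epsilon)$. Then $\Tail_D(p)\ge\frac34\Tail_D(f)$. Put $m=\log(3+q)\ge1$. It suffices to prove that $\Tail_D(p)^2=O(m/D)$.

Lemma~\ref{lem:lines}, applied to $p(\tanh s)$ with $Y=\pi/4$, gives $(1-\lambda^2)|p'(\lambda)|\le7m$ on $(-1,1)$. Hence $\Phi(\theta)=p(\cos\theta)$ satisfies $|\Phi|\le2$ and $|\Phi'(\theta)|\le7m/|\sin\theta|$.

For $|j|\ge D$, the average of $|e^{ij\tau}-1|^2$ over $\tau\in[0,2/D]$ is $2-(D/j)\sin(2j/D)\ge1$. By Parseval's identity again,
\[
\Tail_D(p)^2\le\max_{0\le\tau\le2/D}\frac1{2\pi}\int_{-\pi}^\pi|\Phi(\theta+\tau)-\Phi(\theta)|^2\,d\theta .
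\]
Let $\Delta$ be the distance from $\theta$ to $\pi\mathbb Z$. The region $\Delta<4m/D$ contributes $O(m/D)$, since the integrand is at most $16$. If $\Delta\ge4m/D$, then $\tau\le\Delta/2$, so $|\sin|\ge\Delta/\pi$ on $[\theta,\theta+\tau]$. The integrand is then at most $(14\pi m/(D\Delta))^2$, whose integral over this region is also $O(m/D)$. \qed

\subsection{Proof of Corollary~\ref{cor:deep}}

\paragraph{Upper bound.}
For complex $\lambda$,
\[
A_l+\lambda B_l=\tfrac{1+\lambda}2(A_l+B_l)+\tfrac{1-\lambda}2(A_l-B_l).
\]
On $[-1,1]$ this has norm at most one, and $\|B_l\|_{\mathsf{op}}\le1$. So every $f\in\mathcal F_L$ is $L$-Lipschitz with $\|f\|_\infty\le1$. For $\lambda=\tanh s$ with $s=t+i\tau$, we have $1\pm\lambda=e^{\pm s}/\cosh s$. By \eqref{eq:cosh},
\[
\|A_l+\lambda B_l\|_{\mathsf{op}}\le\frac{\cosh t}{|\cosh s|}\le\frac1{\cos\tau}\le e^{\tau^2}\qquad(|\tau|\le\tfrac12).
\]
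Apply Lemma~\ref{lem:band} with $\delta=1/(2\sqrt L)$, $M=e^{1/4}$ and $\Lambda=L$. It gives $\log q=O(\sqrt L)$.

\paragraph{Lower bound.}
Let $\eta=(20L)^{-1/2}$, and let $J$ be the rotation of $\R^2$ by $\pi/2$. Take $A_l=I/\sqrt{1+\eta^2}$, $B_l=\eta J/\sqrt{1+\eta^2}$ and $a=a'=e_1$. The matrices $A_l\pm B_l$ are orthogonal. The filter $f$ is the real part of $\gamma(\lambda)^L$, where $\gamma(\lambda)=(1+i\eta\lambda)/\sqrt{1+\eta^2}$.

On $[-1,1]$, we have $|\gamma(\lambda)|\le1$ and $|\gamma(\lambda)-e^{i\eta\lambda}|\le\eta^2$. Hence $\|f-\cos(L\eta\lambda)\|_\infty\le L\eta^2=1/20$. By \eqref{eq:spectral}, a sampler for $f$ with error $1/20$ is a sampler for $\cos(\sqrt{L/20}\,\lambda)$ with error $1/10$. Corollary~\ref{cor:cheb}(b), whose proof for this filter does not need $K$ to be an integer, gives $e^{\Omega(\sqrt L)}$ reads. \qed

\subsection{Proof of Corollary~\ref{cor:ppr}}

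\paragraph{Lower bound.}
Take $p$ from \eqref{eq:surrogate}, and put $m=\log(3+q)$ and $\Phi(s)=p(\cos s)$. Since $|\cos s|\le e^{(\im s)^2/2}$, we have $|\Phi|\le e^{2m}$ on the strip of half-width $Y=\sqrt{2m/r}$. Lemma~\ref{lem:lines} gives $|\Phi'|\le2e\sqrt{2rm}$ on $\R$.

Let $s_0=\pi\sqrt{2\alpha}$. Then $1-\cos s_0\ge4\alpha$, so $f_\alpha(\cos s_0)\le1/4$, whereas $f_\alpha(1)=1$. Hence
\[
\tfrac14\le\Phi(0)-\Phi(s_0)\le4\pi e\sqrt{\alpha rm}.
\]
This shows that $\log(3+q)=\Omega(1/(\alpha r))$, which gives the claim when $\alpha r\le c$ for a small $c$.

\paragraph{Upper bound.}
Let $t=\alpha^{-1}\log(4/\epsilon)$ and $\tau=2t\log(8/\epsilon)$. For suitable $c$ and $C$, the stated range implies $3\sqrt\tau\le r\le3\tau$. Set $m=\lfloor r^2/(9\tau)\rfloor$ and $d=\lceil\sqrt{\tau/m}\rceil$. Then $1\le m\le\tau$ and $m\ge r^2/(18\tau)$, so
\[
m(d+1)\le3\sqrt{\tau m}\le r,\qquad d\le9\tau/r .
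\]
Truncating $f_\alpha=\sum_{k\ge0}\alpha(1-\alpha)^k\lambda^k$ to $k\le t$ costs at most $\epsilon/4$. Write each remaining monomial as $\lambda^j(\lambda^m)^l$, with $j<m$ and $l\le t/m$.

If $S_l$ is a sum of $l$ independent uniform signs, then $z^l=\E\,T_{|S_l|}(z)$, as one sees by setting $z=\cos\theta$. By Hoeffding's inequality, deleting the terms with $|S_l|>d$ changes this by at most $2e^{-d^2m/(2t)}\le\epsilon/4$ on $[-1,1]$.

The resulting polynomial $p$ satisfies $\|f_\alpha-p\|_\infty\le\epsilon/2$. It is a nonnegative combination, of total mass at most one, of polynomials $\lambda^jT_{d'}(\lambda^m)$ with $d'\le d$. Therefore $\deg p\le r$ and $\wt p\le\beta^d$. So $q=\lceil4\beta^{2d}/\epsilon^2\rceil=e^{O(1/(\alpha r))}$ reads suffice. \qed

\section{Proof of Lemma~\ref{lem:band}}\label{app:band}

We first approximate $F$ by a band-limited function, and then return to the disk.

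\subsection{Band-limited approximation}

Let $\xi=\zeta-2/\delta$, so that $e^2Me^{-\xi\delta}=\epsilon/4$. Define the entire functions
\[
w(u)=\Big(\frac{\sin(u/\delta)}{u/\delta}\Big)^2,\qquad k(u)=\frac{\sin\xi u}{\pi u}\,w(u),\qquad\widetilde F(s)=\int_\R F(u)\,k(s-u)\,du .
\]
The identity $\frac{\sin z}z=\frac12\int_{-1}^1e^{itz}dt$ and Plancherel's theorem give
\begin{equation}\label{eq:window}
\Big|\frac{\sin z}{z}\Big|\le e^{|\im z|},\qquad\int_\R|w(t+i\tau)|\,dt\le\pi\delta\,e^{2|\tau|/\delta}.
\end{equation}
Since $|F|\le1$ on $\R$, it follows that $|\widetilde F(s)|\le\xi\delta\,e^{\zeta|\im s|}$. In particular,
\begin{equation}\label{eq:growth}
|\widetilde F(s)|\le B:=\zeta e^{\pi\zeta/4}\qquad\text{for }|\im s|\le\pi/4 .
\end{equation}

For real $s$, write
\[
\widetilde F(s)=\int_\R F(s-u)\,w(u)\,\frac{e^{i\xi u}-e^{-i\xi u}}{2\pi iu}\,du .
\]
The integrand is analytic and $O(|u|^{-3})$ in the strip $|\im u|\le\delta$, so we may move the contour to $\im u=-\delta$. Then move the term containing $e^{i\xi u}$ to $\im u=\delta$. The pole at $u=0$ contributes $F(s)w(0)=F(s)$. On each of the two remaining contours, the exponential has modulus $e^{-\xi\delta}$ and $|u|\ge\delta$. By \eqref{eq:window},
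\begin{equation}\label{eq:approx}
|\widetilde F(s)-F(s)|\le2\cdot\frac{Me^{-\xi\delta}}{2\pi\delta}\cdot\pi\delta e^2=\frac\epsilon4 .
\end{equation}

\subsection{Construction of the polynomial}

The function $\widetilde f(\lambda)=\widetilde F(\operatorname{artanh}\lambda)$ is analytic in the unit disk and real on $(-1,1)$. By \eqref{eq:growth} and Cauchy's estimate, its Taylor coefficients $b_k$ are real with $|b_k|\le B$. Let $\eta=\epsilon/(4\Lambda)$ and
\[
p(\lambda)=\sum_{k=0}^rb_k(1-\eta)^k\lambda^k .
\]
The choice of $q$ gives $\wt p\le B/\eta\le\epsilon\sqrt q/4$. On $[-1,1]$, the polynomial $p$ differs from $\widetilde f((1-\eta)\lambda)$ by at most $(B/\eta)e^{-\eta r}\le\epsilon/4$. By \eqref{eq:approx}, the latter function is within $\epsilon/4$ of $f((1-\eta)\lambda)$, which is within $\Lambda\eta=\epsilon/4$ of $f(\lambda)$. Hence $\|f-p\|_\infty+\wt p/\sqrt q\le\epsilon$. \qed

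\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

\paragraph{Upper bound.}
Draw $v\sim\mu$, and use Corollary~\ref{cor:cheb}(b) to obtain $\widehat y$ with error $10^{-3}$. Then $z_v\widehat y$ has mean within $10^{-3}$ of $\Gamma$ and second moment at most $2$. Averaging a constant number of independent copies determines the sign.

\paragraph{Hard distributions.}
Let $q_0=\lceil e^K\rceil$. As $1<\pi/2$, Corollary~\ref{cor:cheb}(b) and \eqref{eq:main} give $\cE_{\infty,q_0}(T_K)>1/10$ for large $K$. Take $\nu$ from Lemma~\ref{lem:dual} for this quantity. Define $C$ and $H$ by \eqref{eq:kernels} on $\cH_N$ with $N=10^4K^2$. Then $C\pm H\succeq0$, and all entries of $H$ have absolute value at most $e^{-K/2}$. For $\tau\in[-1,1]$, let
\[
(g,g')\sim\mathcal N\left(0,\begin{bmatrix}C&\tau H\\ \tau H&C\end{bmatrix}\right).
\]
Given $(g,g')$, let all $x_u$ and $z_u$ be independent signs with means $\frac12\sin g_u$ and $\frac12\sin g'_u$, respectively. The product formula for sines gives $\E[z_vx_u]=\frac14e^{-\|\nu\|}\sinh(\tau H_{uv})$.

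Take $a$ and $h$ from Lemma~\ref{lem:cube}. Every $W^k$ is stochastic and symmetric, so $\|a\|_1\le\beta^K$. Also, $|\sinh t-t|\le|t|^3$ for $|t|\le1$, and $\omega_N(T_K)\le\pi/100$. By symmetry of the cube and Lemma~\ref{lem:cube}(iii), for $\tau=1$ and large $K$,
\[
\E\,\Gamma=\frac{e^{-\|\nu\|}}4\sum_ua_u\sinh h_u\ge\frac1{4e}\Big(\frac1{10}-\frac\pi{100}-\beta^Ke^{-3K/2}\Big)\ge\frac1{200}.
\]
For $\tau=-1$, the mean has the opposite sign.

The hard graph consists of $n_0$ disjoint copies of $\cH_N$, with independent data and the same $\tau$. Its value of $\Gamma$ is an average of $n_0$ independent variables, each in $[-1,1]$ by \eqref{eq:spectral}. For a large universal constant $n_0$ and $\tau=\pm1$, we thus have $\tau\Gamma\ge1/400$ with probability at least $0.99$. Consequently, the probability that a correct algorithm answers ``positive'' differs by at least $0.32$ between $\tau=1$ and $\tau=-1$.

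\paragraph{Indistinguishability.}
Extend $H$ block diagonally to the whole graph. Fix the coins of an algorithm that makes at most $q$ reads, none of them repeated. Let $\Phi(g,g')$ be its conditional probability of answering ``positive''.

The function $\Phi$ is a sum of transcript probabilities. Each is a product of at most $q$ factors $\phi(t)=\frac12\pm\frac14\sin t$ in distinct variables, and $|\phi'|\le\frac14\le\phi$. Since the probabilities of all transcripts sum to one,
\[
\sum_{u,w}\big|\partial_{g_u}\partial_{g'_w}\Phi\big|\le q^2 .
\]
The Gaussian interpolation formula gives
\[
\Big|\frac d{d\tau}\E\,\Phi\Big|=\Big|\sum_{u,w}H_{uw}\,\E\,\partial_{g_u}\partial_{g'_w}\Phi\Big|\le q^2e^{-K/2}.
\]
Integrating over $[-1,1]$ and averaging over the coins yields $0.32\le2q^2e^{-K/2}$. Hence $q\ge0.4\,e^{K/4}$. \qed

\section{Proof of Proposition~\ref{prop:cubic}}\label{app:cubic}

There are $3$-regular graphs with girth greater than $2K+1$ and $2^{O(K)}$ nodes \cite{es}. On such a graph, $a=T_K(W)e_v$ is the same as on the infinite $3$-regular tree. In particular, $a_u$ depends only on $\dist(u,v)$, and $\|a\|_2\le1$. Therefore $a_u^2\le2^{-m}$ whenever $\dist(u,v)>m$, for any integer $0\le m\le K$.

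Let the features be independent uniform signs. Given the transcript, the unread features remain independent and uniform. The mean squared error with $q$ reads is thus at least
\begin{equation}\label{eq:white}
\|a\|_2^2-\sum_{\dist(u,v)\le m}a_u^2-q\,2^{-m}.
\end{equation}

On the tree, the spectral measure $\varrho$ of $W$ at $v$ has density $3\sqrt{\rho^2-\lambda^2}/(2\pi(1-\lambda^2))$ on $[-\rho,\rho]$, where $\rho=2\sqrt2/3$ \cite{kesten}. The radial vectors supported within distance $m$ are exactly the vectors $p(W)e_v$ with $\deg p\le m$. So the sum in \eqref{eq:white} is the supremum of $(\int T_Kp\,d\varrho)^2$ over such $p$ with $\int p^2d\varrho=1$.

Fix such a $p$. For $\theta\in[0,\pi]$, set
\[
S(\theta)=p(\rho\cos\theta)\sin\theta,\qquad\psi(\theta)=\arccos(\rho\cos\theta),\qquad w(\theta)=\frac{3\rho}{2\pi\sqrt{1-\rho^2\cos^2\theta}} .
\]
The function $S$ is a sine polynomial of degree at most $m+1$ with $L^2$ norm $O(1)$. Hence $S'$ has $L^2$ norm $O(m+1)$. Since $w$ is smooth and $S$ vanishes at both endpoints, integration by parts gives
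\[
\int T_Kp\,d\varrho=\int_0^\pi\cos(K\psi)\,\psi'\,Sw\,d\theta=-\frac1K\int_0^\pi\sin(K\psi)\,(Sw)'\,d\theta=O\Big(\frac{m+1}K\Big).
\]
The same estimate with $p=1$ shows that $\|a\|_2^2=\frac12+\frac12\int T_{2K}\,d\varrho=\frac12+O(1/K)$.

Choose $m=\lfloor cK\rfloor$ for a small universal $c>0$. For large $K$, the quantity \eqref{eq:white} is at least $\frac14-q2^{-m}$. Error at most $1/10$ therefore requires $q\ge2^m/5$. \qed

\end{document}
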